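# What Is a Shared Repository Worth? A Quarter-Power Law for Cross-Domain Lifelong Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-domain lifelong learners write each policy as a product of three regularized factors: a projection for its domain, a $d\times k$ repository common to all domains, and a coefficient vector for its task. However, every domain may reshape the repository through its own projection, so it is unclear how much the repository contributes.

In this paper, we determine that contribution in two senses. First, for quadratic returns with Gaussian feedback, we find the minimax number of trajectories needed to learn all tasks, up to universal constants and in all parameters at once. Sharing improves this number by at most order $d^{1/4}$. That factor is attained, and the improvement falls to a constant when domains have either few or many tasks. Second, we construct one diagonal matrix, independent of all data, that reproduces the policies of every repository with a norm budget larger by order $d^{1/4}$. No fixed matrix of any size does better.

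## 1 Introduction

An agent that controls many different systems would like its experience with one to shorten its training on the others. When the systems have different state and action spaces, their policies cannot be compared directly. Bou Ammar *et al.* [2015] address this by modeling the policy parameters of task $t$ in domain $g$ as $\theta_t=\Psi_gLs_t$. The projection $\Psi_g$ belongs to the domain and the coefficients $s_t$ belong to the task. Only the repository $L$ crosses between domains.

Without regularization, the repository would be dispensable, since $\Psi_g$ could absorb it. The method therefore rests on its three penalties, which bound $\Psi_g$ and $L$ in Frobenius norm and $s_t$ in $\ell_1$ norm. We ask: *under these three bounds, how much is it worth to have the right repository?*

Consider $G$ domains, each with $N$ tasks and $n$ policy parameters. Let $A$ be the product of the three norm bounds divided by the target accuracy $\varepsilon$. We show that the number of trajectories needed is of order

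$$
\varepsilon^{-2}\Big(\underbrace{GnA}_{\text{projections}}+\underbrace{GNA^{2/3}}_{\text{coefficients}}+\underbrace{A^2}_{\text{repository}}\Big),
$$

with each term capped by a parameter count. Sharing lets the agent pay the last term once instead of $G$ times.

Specifically, we obtain three results: (1) matching upper and lower bounds on the sample complexity, with no logarithmic gap (Proposition 4); (2) a formula for the saving due to transfer, whose maximum has order $d^{1/4}$ (Proposition 5); and (3) the optimal cost, again of order $d^{1/4}$, of replacing the learned repository by a fixed one (Proposition 6). The last result is an algebraic statement about the policies and needs no model of the tasks.

## 2 Background on Cross-Domain Lifelong RL

In the reinforcement learning (RL) framework of Bou Ammar *et al.* [2015], a policy gradient method summarizes task $t$ by a parameter estimate $\alpha_t$ and a Hessian $\Gamma_t$. The return is replaced by its second-order expansion, and the factors are fitted by minimizing

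$$
\sum_{g=1}^G\Big\{\frac1N\sum_{t\in g}\big[\|\alpha_t-\Psi_gLs_t\|_{\Gamma_t}^2+\mu_1\|s_t\|_1\big]+\mu_2\|\Psi_g\|_F^2\Big\}+\mu_3\|L\|_F^2, \tag{1}
$$

where $\Psi_g\in\mathbb R^{n\times d}$, $L\in\mathbb R^{d\times k}$, $s_t\in\mathbb R^k$, and $\|v\|_\Gamma^2=v^\top\Gamma v$. Their analysis concerns the stability of the fitted factors, and their evidence for transfer is experimental.

We write $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_*$ for the trace norm, and $\|S\|_{1\to1}$ for the largest $\ell_1$ norm of a column of $S$. We use the standard inequality $\|\Psi L\|_*\le\|\Psi\|_F\|L\|_F$. The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, are universal.

## 3 Related Work on Shared Representations

Most theory of multi-task learning assumes a common feature space. Maurer *et al.* [2013] give risk bounds for a shared dictionary with $\ell_1$-bounded coefficients, and we adopt their per-task constraint. Cai *et al.* [2026] obtain sharp rates for estimating a shared subspace. Neither model has domain projections. Across feature spaces, Han *et al.* [2012] give an upper bound on the error of a single classifier shared through sparse domain transforms.

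The closest minimax result is due to Klopp *et al.* [2017], who study three-factor matrices with exactly sparse outer factors. Their rates are sharp for finite alphabets, and sharp up to a logarithm for bounded real entries. We borrow their strategy of proving lower bounds by varying one factor at a time. In contrast to their parameter counts, norm constraints give each factor its own exponent, and the quarter power comes from the competition among these exponents.

Our upper bound draws on several classical ideas. Proposition 1 is a Maurey-type rounding argument. Its rate corresponds to known entropy estimates for diagonal operators and convex hulls [Carl, 1981; Ball & Pajor, 1990], but we need one set of rounded coefficients that serves all dictionaries. Proposition 2 uses Sudakov's inequality and the Gaussian shift argument from its dual [Ledoux & Talagrand, 1991]. Proposition 3 combines estimation on nets [Le Cam, 1973; Birgé, 1983] with volume bounds for complex varieties. For related uses of algebraic geometry in estimation, see Law *et al.* [2021] and Zhang & Kileel [2023].

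## 4 Problem Definition

There are $T=GN$ tasks. Their optimal parameters form a tuple $\Theta=(\Theta_1,\dots,\Theta_G)$ of $n\times N$ matrices, with norm $\|\Theta\|^2=\sum_g\|\Theta_g\|_F^2$. The constraints corresponding to Equation 1 define the classes

$$
\mathcal C(L,\rho)=\big\{(\rho\,\Psi_gLS_g)_{g\le G}:\ \|\Psi_g\|_F\le1,\ \|S_g\|_{1\to1}\le1\big\},
$$

$$
\mathcal C(\rho)=\bigcup_{L\in\mathbb R^{d\times k},\ \|L\|_F\le1}\mathcal C(L,\rho).
$$

Each task has a known Hessian $0\preceq\Gamma_t\preceq I$, which may be singular. A trajectory on task $t$ reveals

$$
y=\Gamma_t^{1/2}\theta_t+z,\qquad z\sim\mathcal N(0,I_n),
$$

with fresh noise each time. The agent's loss is $\frac1T\sum_t\|\hat\theta_t-\theta_t\|_{\Gamma_t}^2$.

This model is exact for the following control tasks. An episode visits the rows $x_1,\dots,x_n$ of $\Gamma_t^{1/2}$ as states, and action $a\in\mathbb R$ in state $x_i$ earns $2a(\theta_t^\top x_i+z_i)-a^2$. Nonzero actions reveal $y$, and $y$ determines the reward of every action. A Gaussian policy with mean $\hat\theta_t^\top x$ and fixed variance falls short of the best such policy by $\|\hat\theta_t-\theta_t\|^2_{\Gamma_t}$ per episode.

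The agent may randomize and may choose each task adaptively. We compare the least total numbers of trajectories that guarantee expected loss at most $\varepsilon^2$, whatever the Hessians, in three settings:

- $M_{\rm joint}$: the agent learns all domains together, knowing only that $\Theta\in\mathcal C(\rho)$.
- $M_{\rm given}$: the agent is also handed the repository $L$, and the guarantee must hold for every $L$.
- $M_{\rm sep}$: each domain is learned separately. This is $G$ times the value of $M_{\rm joint}$ for one domain.

We assume $\varepsilon\le1$ and $A=\rho/\varepsilon\ge3$. With $r=\min(n,d)$ and $m=\min(k,N)$, define

$$
H=n\min(A,d,m)+N\min(A^{2/3},r,k),\qquad R_G=\min(A^2,\,dk,\,Grm). \tag{2}
$$

We will show that $H$ is the cost of one domain and $R_G$ is the cost of the repository.

## 5 A Sample-Optimal Cross-Domain Learner

This section describes the learner behind our upper bound. It takes equally many trajectories from every task and retains only their average, so the tasks may arrive in any order.

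### 5.1 The Candidate Policies

A *quadratic set with $D$ parameters* is the image of $\mathbb R^D$ under a polynomial map of degree at most two. Examples are points, linear subspaces, and the $n\times N$ matrices of rank at most $u$, which need $u(n+N)$ parameters.

For $h\ge1$, a *sieve of complexity $h$* is a nonempty union of at most $e^h$ quadratic sets, each with at most $h$ parameters. A linear image of a sieve is a sieve of the same complexity. Complexities add under Minkowski sums, and taking a union of $J$ sieves adds $\log J$.

We restrict the coefficients to a grid that becomes coarser along the columns of the repository. For real $q\ge1$, let

$$
\mathcal S_q=\Big\{(jz_j/q^2)_{j\le k}:\ z\in\mathbb Z^k,\ \sum_jj|z_j|\le3q^2\Big\}.
$$

The grid is too coarse for the strongest directions of $\Psi_g$, so each domain also receives a free correction of rank at most $q$. Choosing $q=A^{2/3}$ makes the remaining error of order $\varepsilon$. Proposition 2 assembles these pieces into a sieve.

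### 5.2 Fitting the Policies

Let $W$ multiply the parameters of each task $t$ by $\Gamma_t^{1/2}$. After $\nu$ trajectories per task, the averaged observations are $Y=W\Theta+\sigma Z$, where $\sigma^2=1/\nu$ and $Z$ is standard Gaussian.

Given a sieve $\mathcal F$ of complexity $h$, fix a maximal subset of $W\mathcal F$ whose points are at mutual distance at least $\delta=\sigma\sqrt{192h}$. The learner finds the point $\hat x$ of this subset nearest to $Y$, and returns any $\hat\Theta\in\mathcal F$ with $W\hat\Theta=\hat x$.

## 6 Theoretical Guarantees

We first analyze the learner, then show that it is optimal, and finally derive the value of the repository.

**Proposition 1.** *We have $|\mathcal S_q|\le e^{6q}$. Suppose that $\|\Psi\|_F,\|L\|_F\le1$ and that the columns of $L$ have nonincreasing norms. Then there is an orthogonal projection $P$ of rank at most $q$ such that every $s$ with $\|s\|_1\le1$ has an $\tilde s\in\mathcal S_q$ with*

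$$
\|(I-P)\Psi L(s-\tilde s)\|_2^2\le3q^{-3}.
$$

*Proof.* Weighting each $z$ by $\exp(-\sum_jj|z_j|/q)$ gives

$$
\log|\mathcal S_q|\le3q+\sum_{j\ge1}\log\coth\frac j{2q}\le3q+q\int_0^\infty\log\coth\frac x2\,dx=\Big(3+\frac{\pi^2}4\Big)q.
$$

Let $P$ project onto the left singular vectors of $\Psi$ whose squared singular values exceed $1/q$. Its rank is at most $q$. The $j$th column of $L$ has squared norm at most $1/j$, so the $j$th column $b_j$ of $(I-P)\Psi L$ satisfies $\|b_j\|_2^2\le1/(qj)$.

Round each $s_j$, independently and without bias, to an adjacent multiple of $j/q^2$. Then $\mathbb E|\tilde s_j|=|s_j|$ and $\operatorname{Var}\tilde s_j\le j|s_j|/q^2$. Hence $\mathbb E\|\tilde s\|_1\le1$, and the expected squared error is

$$
\sum_j\|b_j\|_2^2\operatorname{Var}\tilde s_j\le q^{-3}.
$$

By Markov's inequality, with probability at least $1/3$ both $\|\tilde s\|_1\le3$ and the squared error is at most $3q^{-3}$. □

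**Proposition 2.** *For every $A\ge1$, there is a random sieve $\mathcal F$ of complexity $O(GH+R_G)$ such that*

$$
\mathbb E\operatorname{dist}(\Theta,\mathcal F)^2\le CT/A^2\quad\text{for every }\Theta\in\mathcal C(1).
$$

*For each fixed $L$ with $\|L\|_F\le1$, the same holds on $\mathcal C(L,1)$ with complexity $O(GH)$.*

*Proof.* Put $p=\min(A,d,m)$ and $q=A^{2/3}$. Each $\Theta_g$ has rank at most $u=\min(r,m)$. If $u\le q$, then $u(n+N)\le H$, and the tuples of matrices of rank at most $u$ form the required sieve. So assume $u>q$. Then $H=np+Nq$ and $q\le p$.

Sort the columns of $L$, permuting the rows of each $S_g$ to match. Proposition 1 gives

$$
\Theta_g=\Psi_gL\tilde S_g+P_g\Psi_gL(S_g-\tilde S_g)+E_g,\qquad\|E\|^2\le3T/A^2,
$$

where the columns of $\tilde S_g$ lie in $\mathcal S_q$. The middle terms lie in a quadratic set with at most $Gq(n+N)\le GH$ parameters. There are at most $e^{6qT}\le e^{6GH}$ choices of $\tilde S$, and each satisfies $\|\tilde S_g\|_F^2\le9N$.

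It therefore suffices to fix $\tilde S$ and approximate

$$
\mathcal D=\{(\Psi_gL\tilde S_g)_g:\ \|\Psi_g\|_F,\|L\|_F\le1\}
$$

with complexity $O(Gnp+R_G)$, or $O(Gnp)$ when $L$ is fixed. We give five sieves, of which the first three contain $\mathcal D$.

**(i) Complexity $Gnm$.** The rows of the $g$th component lie in the row space of $\tilde S_g$, which has dimension at most $m$. This defines a linear subspace.

**(ii) Complexity $Gnd+dk$, or $Gnd$ for fixed $L$.** Use the entries of the unknown factors as parameters.

**(iii) Complexity $Gr(n+m)$.** In a basis for the row space in (i), each component is a matrix of size at most $n\times m$ and rank at most $r$.

**(iv) Complexity $O(Gnd+A^2)$.** Draw $J=\lceil2A^2e^{A^2/2}\rceil$ matrices $\tilde L_i$ with independent $\mathcal N(0,A^{-2})$ entries. Take the union over $i$ of the subspaces $\{(\Psi'_g\tilde L_i\tilde S_g)_g:\Psi'_g\in\mathbb R^{n\times d}\}$.

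Fix a point of $\mathcal D$ together with its factors, and define the seminorm $|X|^2=\sum_g\|\Psi_gX\tilde S_g\|_F^2$. Since $\mathbb E|\tilde L_i|^2\le9T/A^2$, the symmetric set $U=\{X:|X|^2\le18T/A^2\}$ contains $\tilde L_i$ with probability at least $1/2$. Shifting the Gaussian density gives

$$
\Pr(\tilde L_i-L\in U)=e^{-A^2\|L\|_F^2/2}\,\mathbb E\big[\mathbf 1_U(\tilde L_i)\cosh(A^2\langle L,\tilde L_i\rangle)\big]\ge\tfrac12e^{-A^2/2}.
$$

All $J$ draws fail with probability at most $e^{-A^2}\le A^{-2}$. In that event we use the zero tuple, which is at squared distance at most $9T$. The expected squared distance is thus at most $27T/A^2$.

**(v) Complexity $O(GnA+A^2)$, or $O(GnA)$ for fixed $L$.** Split the singular value decomposition of $\tilde S_g$ as $S'_g+S''_g$, where $S'_g$ holds the singular values above $3\sqrt{N/A}$. Then $\operatorname{rank}S'_g\le A$, so the tuples $(\Psi_gLS'_g)_g$ lie in a subspace of dimension at most $GnA$.

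Let $K$ be the set of tuples $(\Psi_gLS''_g)_g$, and let $w=\mathbb E\sup_{x\in K}\langle Z,x\rangle$ for a standard Gaussian tuple $Z$. Sudakov's inequality states that $K$ has a $\tau$-net whose size has logarithm at most $Cw^2/\tau^2$. We add such a net, with $\tau^2=T/A^2$, to the subspace. It remains to bound $w$.

For fixed $L$, we have $\|LS''_g\|_F\le\|S''_g\|_{\rm op}$, and so

$$
w\le\sum_g\mathbb E\|Z_g(LS''_g)^\top\|_F\le3G\sqrt{nN/A}.
$$

This gives $w^2/\tau^2\le9GnA$.

For varying $L$, stack the matrices $Z_gS_g''^{\top}$ vertically into $X$, and the $\Psi_g$ into $\Psi$. Then $\langle Z,x\rangle=\langle X,\Psi L\rangle$ and $\|\Psi L\|_*\le\sqrt G$, so $w\le\sqrt G\,\mathbb E\|X\|_{\rm op}$.

For a unit vector $v=(v_g)\in\mathbb R^{Gn}$, the vector $X^\top v$ is centered Gaussian with covariance $\sum_g\|v_g\|_2^2S''_gS_g''^{\top}$. This covariance has trace at most $9N$ and operator norm at most $9N/A$. Gaussian concentration over a $1/2$-net of the sphere, of size at most $5^{Gn}$, yields

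$$
\mathbb E\|X\|_{\rm op}\le6\sqrt N+6\sqrt{2(N/A)\,Gn\log5}.
$$

Hence $w^2/\tau^2\le C(A^2+GnA)$.

We now choose among the sieves. If $p=m$, use (i). If $p=d$, the best of (ii), (iii) and (iv) has complexity $O(Gnd+R_G)$. If $p=A$ and $R_G=A^2$, use (v). In the remaining case, $p=A$ and $R_G<A^2\le dm\le dk$. This forces $R_G=Grm$ and $r<d$, so $r=n$ and (i) has complexity $R_G$. For fixed $L$, use (i), (ii) or (v) according as $p$ equals $m$, $d$ or $A$. □

**Proposition 3.** *For every sieve $\mathcal F$ of complexity $h$, the learner of Section 5.2 is well defined and satisfies*

$$
\mathbb E\|W(\hat\Theta-\Theta)\|^2\le C\big(\operatorname{dist}(\Theta,\mathcal F)^2+\sigma^2h\big).
$$

*Proof.* Consider one quadratic set $f(\mathbb R^D)$ of $W\mathcal F$. The Zariski closure $V$ of $f(\mathbb C^D)$ is irreducible, of some dimension $\ell\le D$. A generic affine subspace of codimension $\ell$ meets $V$ in $\deg V$ points, all in $f(\mathbb C^D)$. Its preimage is defined by $\ell$ equations of degree at most two, so by Bézout's inequality it has at most $2^\ell$ irreducible components [Heintz, 1983]. Each component maps to one point, and therefore $\deg V\le2^\ell$.

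We use the following classical bounds [Chirka, 1989]. Let $\beta$ be the volume of the unit ball of $\mathbb C^\ell$. The $2\ell$-dimensional volume of $V$ inside any ball of radius $R$ is at most $(\deg V)\beta R^{2\ell}$. If the center lies on $V$, it is at least $\beta R^{2\ell}$ (Lelong's inequality).

Placing disjoint balls of radius $\delta/2$ shows that a ball of radius $R$ contains at most $2^D(1+2R/\delta)^{2D}$ points of $V$ at mutual distance at least $\delta$. In particular, the learner's subset is locally finite, so nearest points exist.

Let $x_0$ be its point nearest to $W\Theta$, at distance $b$. Since $W$ is a contraction, $b\le\operatorname{dist}(\Theta,\mathcal F)+\delta$. For an integer $j\ge1$, the number of its points $x$ with $j\delta\le\|x-x_0\|<(j+1)\delta$ is at most

$$
(2e)^h(2j+3)^{2h}\le e^{5jh}.
$$

Suppose such a point has $\|x-x_0\|\ge4b$ and is at least as close to $Y$ as $x_0$. Then

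$$
\sigma\Big\langle Z,\frac{x-x_0}{\|x-x_0\|}\Big\rangle\ge\frac{\|x-x_0\|}2-b\ge\frac{j\delta}4,
$$

which has probability at most $e^{-6j^2h}$. Consequently,

$$
\mathbb E\|\hat x-x_0\|^2\le16b^2+\delta^2\sum_{j\ge1}(j+1)^2e^{-jh}.
$$

The triangle inequality completes the proof. □

Next, we determine the sample complexity.

**Proposition 4 (sample complexity).** *For all positive integers $n,N,G,d,k$, all $\varepsilon\le1$ and all $A\ge3$,*

$$
M_{\rm given}\asymp\frac{GH}{\varepsilon^2},\qquad M_{\rm joint}\asymp\frac{GH+R_G}{\varepsilon^2},\qquad M_{\rm sep}\asymp\frac{G(H+R_1)}{\varepsilon^2}.
$$

*The lower bounds hold already when every $\Gamma_t=I$.*

*Proof.* The third formula follows from the second.

For the upper bounds, apply Proposition 2 with $C_1A$ in place of $A$, and multiply the sieve by $\rho$. This increases $H$ and $R_G$ by at most a factor $C_1^2$. Draw the sieve independently of the data, and let $h$ be its complexity. By Proposition 3, the expected loss is at most

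$$
C\varepsilon^2/C_1^2+Ch/(\nu T).
$$

For a large constant $C_1$, it suffices to take $\nu=\lceil2Ch/(T\varepsilon^2)\rceil$. Rounding up costs at most $T\le GH/\varepsilon^2$ further trajectories.

For the lower bounds, put $\eta=3/A\le1$ and $\Gamma_t=I$. An *$h$-cube* is a family $\{\sum_{i\le h}\omega_iE_i:\omega\in\{\pm1\}^h\}$ in which the tuples $E_i$ have disjoint supports, $\|E_i\|^2\ge T\eta^2/(4h)$, and every task vector has norm at most $\eta$.

Let $\Theta$ be $\rho$ times a uniformly random member of an $h$-cube, so that task vectors have norm at most $3\varepsilon$. By the chain rule, the transcript of any agent using $M$ trajectories has KL divergence at most $9M\varepsilon^2/2$ from its law under $\Theta=0$. This also bounds the mutual information between $\omega$ and the transcript.

Let $\bar\omega_i$ be the posterior mean of $\omega_i$. By Pinsker's inequality, the information about $\omega_i$ is at least $\mathbb E\bar\omega_i^2/2$. The signs are independent, so $\sum_i\mathbb E\bar\omega_i^2\le9M\varepsilon^2$. The expected loss is therefore at least

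$$
\frac{\rho^2}T\sum_i\|E_i\|^2(1-\mathbb E\bar\omega_i^2)\ge\frac{9\varepsilon^2}4\Big(1-\frac{9M\varepsilon^2}h\Big).
$$

A loss of at most $\varepsilon^2$ requires $M\ge5h/(81\varepsilon^2)$. We now build one cube in $\mathcal C(1)$ for each factor, padding all matrices with zeros.

**Projections.** Let $p=\lfloor\min(1/\eta,d,m)\rfloor$ and $L=I_p/\sqrt p$. In each domain, let the $s_t$ cycle through the first $p$ coordinate vectors. Give each $\Psi_g$ an $n\times p$ block of entries $\pm\eta\sqrt{p/n}$, so that $\|\Psi_g\|_F=\eta p\le1$. Task vectors have entries $\pm\eta/\sqrt n$, and each sign occurs in at least $N/(2p)$ tasks. This is a $Gnp$-cube.

**Coefficients.** Let $q=\lfloor\min(\eta^{-2/3},r,k)\rfloor$ and $\Psi_g=L=I_q/\sqrt q$. Give each $s_t$ entries $\pm\eta\sqrt q$ in its first $q$ positions, so that $\|s_t\|_1=\eta q^{3/2}\le1$. Task vectors have $q$ entries $\pm\eta/\sqrt q$. This is a $Tq$-cube.

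Both constructions keep $L$ fixed, so $M_{\rm joint}\ge M_{\rm given}\ge cGH/\varepsilon^2$.

**Repository.** Start with the integers

$$
b=\min\big(G,\lfloor d/r\rfloor\lfloor k/m\rfloor\big),\qquad r'=r,\qquad m'=m,
$$

whose product is at least $\min(Grm,dk/4)$. While the product exceeds $\eta^{-2}$, subtract one from any of them that exceeds one. Each step at most halves the product, so the final value $h=br'm'$ satisfies $cR_G\le h\le\eta^{-2}$.

Give $L$ a total of $b$ disjoint $r'\times m'$ blocks with entries $\pm\eta$, so that $\|L\|_F\le1$. Assign the domains cyclically to the blocks. Let $\Psi_g$ select the rows of its block and divide by $\sqrt{r'}$, and let the $s_t$ cycle through the coordinate vectors of that block's columns. Task vectors have $r'$ entries $\pm\eta/\sqrt{r'}$, and each sign occurs in at least $T/(4bm')$ tasks. This is an $h$-cube, and so $M_{\rm joint}\ge cR_G/\varepsilon^2$. □

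We can now read off the largest saving that transfer gives at any accuracy.

**Proposition 5 (value in trajectories).** *Let*

$$
\kappa=\min\Big\{\frac{rm}{n\min(d,\sqrt{rm})},\ \frac{(rm)^{2/3}}N\Big\}.
$$

*Then*

$$
\sup_{A\ge3}\frac{M_{\rm sep}}{M_{\rm given}}\asymp1+\kappa,\qquad\sup_{A\ge3}\frac{M_{\rm sep}}{M_{\rm joint}}\asymp\min(G,1+\kappa).
$$

*Whenever $\kappa>1$,*

$$
\kappa n\le\min(k,N)\le N\le r^2/\kappa^3. \tag{3}
$$

*In particular, $\kappa\le\min(n,d)^{1/4}$ always holds, and $\kappa\asymp d^{1/4}$ for $n=d$ and $k=N=\lceil d^{5/4}\rceil$.*

*Proof.* The first ratio has order $1+R_1/H$, where $R_1=\min(A^2,rm)$. As functions of $A$, the quantity $H$ is nondecreasing and $H/A^2$ is nonincreasing. Hence $R_1/H$ is largest at $A_*=\sqrt{rm}$. Replacing $A_*$ by $\max(A_*,3)$ affects only constants. At $A_*$ there are three cases:

- If $m<r$, then $H\ge nm\ge R_1$ and $\kappa\le\sqrt{rm}/n\le1$.
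- If $m>r^2$, then $H\ge Nr\ge R_1$ and $\kappa\le m/N\le1$.
- If $r\le m\le r^2$, then $H=n\min(d,\sqrt{rm})+N(rm)^{1/3}$, so $R_1/H\asymp\kappa$.

This proves the first formula. For the second, $R_G\ge R_1$ with equality at $A_*$, and

$$
\frac{G(H+R_1)}{GH+R_1}\asymp\min(G,1+R_1/H).
$$

If $\kappa>1$, we are in the third case, where $\min(d,\sqrt{rm})\ge r$. Thus $\kappa\le m/n$ and $\kappa^3\le r^2m^2/N^3\le r^2/N$, which is Equation 3. It follows that $\kappa^4\le r^2/n\le r$. The final claim follows by substitution. □

Finally, we consider an agent that never learns a repository and uses one fixed in advance.

**Proposition 6 (value in norm).** *For every $d$, there are a number $\lambda\le Cd^{1/4}$ and a diagonal matrix $L_0$ with $O(d^{3/2})$ rows and $\|L_0\|_F=1$ that have the following property. For all $n$ and $k$, every $\Psi\in\mathbb R^{n\times d}$ and $L\in\mathbb R^{d\times k}$ of Frobenius norm at most one admit a factorization*

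$$
\Psi L=\lambda\,\Psi'L_0Q,\qquad\|\Psi'\|_F\le1,\quad\|Q\|_{1\to1}\le1.
$$

*Consequently, $\mathcal C(\rho)\subseteq\mathcal C(L_0,\lambda\rho)$.*

*Conversely, let $G=1$, $n=d$ and $k=N=\lceil d^{3/2}\rceil$. If a matrix $L_0$ of any shape, with $\|L_0\|_F\le1$, satisfies $\mathcal C(1)\subseteq\mathcal C(L_0,\lambda)$, then $\lambda\ge cd^{1/4}$.*

*Proof.* The matrix $B=\Psi L$ has rank at most $d$ and trace norm at most one, so its $j$th singular value is at most $1/j$. For each power of two $b\le d$, let $B_b$ be the part of its singular value decomposition with indices $b\le j<2b$. Then

$$
B=\sum_bB_b,\qquad\operatorname{rank}B_b\le b,\qquad\|B_b\|_F^2\le1/b.
$$

Call a column of $B_b$ *heavy* if its norm exceeds $b^{-5/4}$. There are at most $v=\lfloor b^{3/2}\rfloor$ heavy columns. The matrix that retains only these columns equals $FI_vQ_1$, where $F$ lists them and the zero-one matrix $Q_1$ returns them to their positions. These factors satisfy

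$$
\|F\|_F\le b^{-1/2},\qquad\|I_v\|_F\le b^{3/4},\qquad\|Q_1\|_{1\to1}\le1.
$$

The rest of $B_b$ equals $UI_bQ_2$, where $U$ holds an orthonormal basis of the range of $B_b$, padded with zeros, and $Q_2$ holds coordinates in that basis. These factors satisfy

$$
\|U\|_F\le b^{1/2},\qquad\|I_b\|_F=b^{1/2},\qquad\|Q_2\|_{1\to1}\le b^{1/2}b^{-5/4}.
$$

In both cases the three bounds have product $b^{1/4}$. Rescale the factors, by scalars that depend only on $b$ and have product one, so that each bound becomes $b^{1/12}$.

Place all left factors side by side, put the middle factors on a block diagonal, and stack the right factors. The product is $B$, and each of the three norms is at most $2\sum_bb^{1/12}\le Cd^{1/12}$. The middle matrix is diagonal, depends only on $d$, and has $O(d^{3/2})$ rows. Normalizing proves the first claim.

For the converse, note that $\lambda\ge1$, because a task vector in $\mathcal C(1)$ can have norm one. Take $A=3d^{5/4}$ and $\varepsilon=1/A$. By Proposition 4, learning $\mathcal C(1)$ requires at least $cR_1/\varepsilon^2\ge cd^{5/2}/\varepsilon^2$ trajectories. The learner for $\mathcal C(L_0,\lambda)$ also learns $\mathcal C(1)$, so its upper bound gives, whatever the shape of $L_0$,

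$$
d^{5/2}\le C\big(d\,\lambda A+d^{3/2}(\lambda A)^{2/3}\big).
$$

Whichever term is larger, $\lambda A\ge cd^{3/2}$. Hence $\lambda\ge cd^{1/4}$. □

## 7 Implications for Transfer

**Number of tasks.** Take $n=d$ and $k=N$, with many domains. Proposition 5 gives the following savings, up to constants.

| Tasks per domain | Largest saving | Limiting cost |
|---|---|---|
| $N\le d$ | $1$ | projections |
| $d\le N\le d^{5/4}$ | $N/d$ | projections |
| $d^{5/4}\le N\le d^2$ | $(d^2/N)^{1/3}$ | coefficients |
| $N\ge d^2$ | $1$ | coefficients |

If $d$ and $k$ are unrestricted and only the norms are bounded, the peak saving is instead $n^{1/5}$, at $N\asymp n^{7/5}$.

**Number of domains.** Since $R_G\le GR_1$, joint learning is never worse in order than separate learning. Its largest saving grows linearly in $G$ until $G\asymp1+\kappa$ and then stops. Thus $O(d^{1/4})$ domains already yield the peak saving of being handed the repository.

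**Comparison with simpler bounds.** Truncating each domain to rank $A$ gives a cost of $(n+N)A$ per domain, while counting dictionary parameters gives at least $nk$. For $n=d=A$ and $k=N=d^2$, both are of order $d^3$, the cost of ignoring all structure. The true cost is $d^{8/3}$.

**The penalized objective.** Given any factors in Equation 1, apply Proposition 6 in each domain after normalizing. Replace $L$ by $\lambda^{1/4}\|L\|_FL_0$, each $\Psi_g$ by $\lambda^{1/4}\|\Psi_g\|_F\Psi'_g$, and each $s_t$ by $\lambda^{1/2}Q_gs_t$. Every policy is unchanged, so its return is unchanged in any environment. Each penalty grows by at most $O(d^{1/8})$, and the domains now share only one scalar.

**Scope.** Propositions 4 and 5 compare worst-case guarantees in the model of Section 4. They do not bound the benefit of a particularly favorable repository, or gains from better initialization in nonlinear control. The experiments of Bou Ammar *et al.* [2015] use three tasks per domain, where the minimax saving is a constant. Our learner is optimal in trajectories, and we make no claim that it is computationally efficient.

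## 8 Conclusion

We have determined the sample complexity of the norm-constrained cross-domain model. Its projections, coefficients and repository contribute with exponents $1$, $2/3$ and $2$. As a result, the right repository improves the guaranteed number of trajectories by at most order $d^{1/4}$, and improves the norm budget over a fixed diagonal matrix by at most the same order. Both bounds are attained.
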